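# The Price of Short Follow-Up: Minimax PAC-Bayesian Certificates for Long-Run Treatment Value

Claude

*Autonomous unpublished manuscript*

## Abstract

Treatment policies act for years, whereas patients are followed for a short time. We determine how many records of length $H$ are needed to certify the long-run value of learned policies when the process mixes in time $\tau$. The answer is one explicit formula that accounts for the cohort distribution, the off-policy overlap and the KL budget of the posterior. For $H=O(\tau)$ it is sharp up to factors, in sample size and accuracy, that are polynomial in $\tau$, the coverage constants and $\ln(1/\varepsilon)$. It holds for every cohort distribution on a countable state space, and for Hölder values on $[0,1]^d$. With $s$-Hölder values and $p=d/s>2$, accuracy $\varepsilon$ takes

$$\varepsilon^{-p}\exp\Big(-\sqrt{2p(p-2)(H/\tau)\ln(1/\varepsilon)}+O(\ln\ln(1/\varepsilon))\Big)$$

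records. With $S$ states and KL budget $K$, the worst-case cost beyond the parametric term is $(S/\varepsilon)\exp\big(-\sqrt{2(H/\tau)\ln(S/K)}+O(\ln\ln S)\big)$ at polynomially small $\varepsilon$. Follow-up of the order of the mixing time therefore does not restore parametric rates. It does beat the cost of matching each state to a logged one, by more than any power of the logarithm.

## 1 Introduction

Reinforcement learning (RL) is attractive for chronic care because it optimizes what happens after many rounds of treatment. The evidence available to it rarely covers so many rounds, since trials end and patients leave. Before a learned policy is deployed, one would like a guarantee on its long-run value from the short records that exist.

PAC-Bayesian bounds suit this task because they remain valid for a policy chosen after seeing the data. The paper that motivates this work [1] proposes such a bound with explicit dependence on the mixing time, and [2] gives an importance-weighted version. Section 3.1 of [1] draws a practical conclusion: set the length $H$ slightly above the mixing time, and collect many short trajectories in place of long ones.

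These bounds concern the return of the first $H$ steps. With the values $H=75$ and $\gamma=0.99$ used in [1], about 47% of the discounted weight comes later. Extrapolating the last observed reward leaves a bias of order $e^{-H/\tau}$, however many patients are enrolled. The recommendation thus raises a question that the bounds do not answer: *how many more patients does it take to make up for missing follow-up?*

In this work we answer that question. The classical remedy is to stitch records together, continuing one where another ends [9]. Finding a close enough match takes about $S/\varepsilon$ records with $S$ states, and $\varepsilon^{-d/s}$ records in dimension $d$. We show that one can do better by letting stitching attempts fail and reweighting those that succeed. Mixing allows the matches to become geometrically coarser with their distance from the reward. The balance between these two effects produces the square root of a logarithm in our rates. A percolation argument shows that no method improves on this balance, even for the easier task of selecting a good policy.

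Section 2 reviews the background and related work. Section 3 states the certificate and its optimality, and Section 3.1 gives the algorithm. Section 4 derives explicit rates, and Section 5 discusses limitations. All proofs are in the appendices.

## 2 Preliminaries

### 2.1 Reinforcement Learning & Related Works

Consider an unknown Markov decision process with state space $\mathcal S$ and rewards in $[0,1]$. The data are $T$ independent *records*. Each starts from a *cohort distribution* $\nu$ and contains $H$ transitions under a stationary Markov behavior policy $b$. Both $\nu$ and $b$ are known, as in a designed study or a simulator.

The candidates $(\pi_\theta)_{\theta\in\Theta}$ form a measurable family of stationary Markov policies. Write $P_\theta$ for the state kernel of $\pi_\theta$ and $r_\theta(x)$ for its mean reward at $x$. The normalized value is

$$V_\theta=(1-\gamma)\sum_{t\ge0}\gamma^t\,\nu P_\theta^t r_\theta\quad(\gamma<1),\qquad V_\theta=\lim_{t\to\infty}\nu P_\theta^t r_\theta\quad(\gamma=1).$$

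**Long-run value from short records.** Doubly robust methods attain parametric rates when the value function and the density ratio can be estimated fast enough [5, 6]. Partial-history importance weighting is minimax for long trajectories under mixing [7], but its windows grow like $\tau\ln(1/\varepsilon)$. Tabular analyses such as [8] require enough data to visit the relevant states. The artificial trajectories of Fonteneau *et al.* [9] have a bias proportional to the dispersion of the sample, which is at least of order $T^{-1/d}$.

**Estimation from collisions.** Rare coincidences between samples can estimate a functional before the model can be learned. This principle underlies the higher-order estimators of Robins *et al.* [12] and their analogues for discrete covariates [13]. For a fixed number $k$ of coinciding samples, sample-size exponents of the form $1-1/k$ are familiar [14, 15], and we do not claim them as new.

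**Our contribution in context.** In a long-run problem, the number of records to be joined and the resolution of each junction must both be determined. We solve this multiscale problem, with matching bounds, for data-dependent posteriors. We borrow stitching from [9], rejection sampling of logged transitions from [10], and inverse-probability-of-censoring weights from [11]. The lower bound follows the information–percolation principle of [16, 17]. The sampling scheme and the percolation estimate are developed here in full.

### 2.2 PAC-Bayes Learning

A prior $\mu$ on $\Theta$ is fixed in advance. A PAC-Bayesian bound holds simultaneously for all posteriors $\rho$, at a cost depending on $\mathrm{KL}(\rho\|\mu)$ [20, 21]. An early application to RL is [3]. Such a bound follows from an exponential moment for each fixed $\theta$ (Lemma A.1). The difficulty here is to construct an estimator with such a moment when no record is long enough to reveal $V_\theta$.

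## 3 PAC-Bayes Framework for Short Follow-Up

Fix integers $H,\tau\ge1$ and constants $w\ge2$ and $C\ge1$. Put $h=H/\tau$. We assume the overlap condition $\pi_\theta(\cdot|x)\le w\,b(\cdot|x)$ and consider two models. Their conditions are imposed for every $\theta$ and every $t\ge0$.

**Tabular model.** The space $\mathcal S$ is countable, $\nu$ is arbitrary, and

$$\sup_{x,y}\mathrm{TV}\big(P_\theta^\tau(x,\cdot),P_\theta^\tau(y,\cdot)\big)\le 1/e,\qquad \nu P_\theta^t\le C\nu. \tag{1}$$

The first condition is the mixing assumption of [1, 4], up to a constant factor in $\tau$. The second is the usual concentrability condition [19].

**Continuous model.** Here $\mathcal S=[0,1]^d$, $\nu$ is uniform, and $\operatorname{dist}(x,y)=\|x-y\|_\infty^s$ with $0<s\le1$. We assume

$$|P_\theta^tr_\theta(x)-P_\theta^tr_\theta(y)|\le e^{1-t/\tau}\operatorname{dist}(x,y), \tag{2}$$

$$\nu P_\theta D_1P_\theta\cdots D_tP_\theta\le C\nu. \tag{3}$$

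In (3), each $D_i$ is either the identity or the kernel that redraws the state uniformly within its cube in some dyadic grid. This is a form of aggregated concentrability [18]. It holds whenever the transition densities are at most $C$.

By submultiplicativity, the tabular model also satisfies (2), with $\operatorname{dist}(x,y)=\mathbb I[x\ne y]$.

**The complexity formula.** Fix $0<\varepsilon\le1/e$ and a KL budget $K\ge1$. Set

$$\varepsilon_i=\varepsilon e^{ih},\qquad \kappa=\lceil h^{-1}\ln(1/\varepsilon)\rceil,\qquad L=(\kappa-1)H+1.$$

Thus $\varepsilon_i<1$ exactly when $i<\kappa$, and $L\le2\tau\ln(1/\varepsilon)$. One should think of $\varepsilon_i$ as the mismatch that can be tolerated $i$ record lengths before the reward. For $1\le i<\kappa$, define the corresponding cell mass $a_i$ as follows.

- *Tabular model.* Let $a_i=\min\{a>0:\ \nu\{y:\nu(y)\le a\}>\varepsilon_i\}$, and put $\alpha=1$. The states strictly lighter than $a_i$ have total mass at most $\varepsilon_i$.
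- *Continuous model.* Let $\ell_i$ be the largest integer power of two with $\ell_i^s\le\varepsilon_i$. Put $a_i=\ell_i^d$ and $\alpha=2$.

The $a_i$ are nondecreasing. Set $a_\kappa=\infty$ and define

$$Q_k=\left(\frac{K\,w^{kH}}{\varepsilon^{\alpha}\,a_1\cdots a_k}\right)^{\frac1{k+1}},\qquad N(\varepsilon,K)=\max\Big\{\frac K{\varepsilon^2},\ \max_{1\le k<\kappa}\min\Big(\frac1{a_k},\,Q_k\Big)\Big\}. \tag{4}$$

Roughly, $Q_k$ records contain enough chains of $k+1$ matching records. Beyond $1/a_k$ records, the $k$-th junction is no longer scarce. Our bounds are sharp up to the factor

$$\Lambda=c\,\big(wCe^{h}\tau\ln(1/\varepsilon)\big)^5,$$

where $c$ is a large constant. It is universal in the tabular model and depends only on $d$ in the continuous model.

**Lemma 3.1 (Exponential moment).** *Let $T\ge\Lambda N(\varepsilon,K)$ and $\bar\varepsilon=e^{1+h}L^2C\varepsilon$. Outside a single event of probability at most $e^{-T/6}$, the estimators $\hat V_\theta$ of Section 3.1 coincide with random variables $\tilde V_\theta$ that satisfy, for every $\theta$,*

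$$\mathbb E\exp\Big(\frac K{2\varepsilon}\big(|\tilde V_\theta-V_\theta|-\bar\varepsilon\big)\Big)\le2e^K.$$

A change of measure turns this into a certificate.

**Theorem 3.2 (Certificate).** *In either model, let $\gamma\in(0,1]$ and $T\ge\Lambda N(\varepsilon,K)$. For any prior $\mu$ and $\delta\in(0,1)$, with probability at least $1-\delta-e^{-T/6}$, all posteriors $\rho$ satisfy*

$$\mathbb E_{\theta\sim\rho}|\hat V_\theta-V_\theta|\le\bar\varepsilon+2\varepsilon+\frac{2\varepsilon}K\Big(\mathrm{KL}(\rho\|\mu)+\ln\frac2\delta\Big). \tag{5}$$

To state optimality, let $T^\star(\varepsilon,K)$ be the least $T$ with the following property. For every action space, behavior policy and candidate family satisfying overlap, there is an estimator such that, for every prior and every environment in the model,

$$\Pr\Big(\mathbb E_\rho|\hat V_\theta-V_\theta|\le\varepsilon\ \text{ for all }\rho\text{ with }\mathrm{KL}(\rho\|\mu)\le K\Big)\ge0.9 .$$

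The cohort distribution $\nu$ is held fixed in this definition.

**Theorem 3.3 (Minimax sample size).** *Suppose that $\gamma^{L+1}\ge1/2$, which includes $\gamma=1$. In the tabular model with any $\nu$ and $C\ge4$, and in the continuous model with $C\ge2^{d+2}$,*

$$T^\star(\Lambda\varepsilon,K)\le\Lambda\,N(\varepsilon,K),\qquad T^\star(\varepsilon/\Lambda,K)\ge N(\varepsilon,K)/\Lambda. \tag{6}$$

*The lower bound already holds for selecting, with probability $0.9$, a $(2\varepsilon/\Lambda)$-optimal policy among $2^{\lfloor K\rfloor}$ candidates.*

**From theory to practice.** Subtracting the right side of (5) from $\mathbb E_\rho\hat V_\theta$ gives a lower confidence bound that may be maximized over $\rho$. One dataset serves all posteriors, and no critic is fitted. Formula (4) can be evaluated before any patient is enrolled.

### 3.1 An Algorithm based on Censored Stitching

The algorithm builds *virtual patients* from the records. A virtual patient is at *distance* $j$ when it has $j$ transitions left to make. Only its last reward is used. Set

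$$n=e^hN(\varepsilon,K),\qquad C'=LC,\qquad m=\lceil6LC'n\rceil,\qquad \chi=\ln(LC'/\varepsilon).$$

**Cells.** For $1\le j<L$, put $i(j)=\lceil j/H\rceil$ and assign each state $y$ a cell $B_j(y)$.

- In the tabular model, $B_j(y)=\{y\}$ if $\nu(y)\ge a_{i(j)}$, and $B_j(y)=\mathcal S$ otherwise.
- In the continuous model, $B_j(y)$ is the dyadic cube of side $\ell_{i(j)}$ containing $y$.

We also count $\mathcal S$ as a cell at every distance $1,\dots,L$. A cell $B$ is *dense* if $n\nu(B)\ge1$, and *sparse* otherwise. In particular, $\mathcal S$ is dense.

**Boxes.** Draw $T'\sim\mathrm{Poisson}(T/2)$. If $T'>T$, output zero. Otherwise use the first $T'$ records.

For each distance and each cell $B$ at that distance, create $m_B=\lceil3C'm\nu(B)+\chi\rceil$ boxes. Independently send each record to at most one box. A record starting in $B$ goes to any given box of $B$ with probability

$$\frac2T\cdot\frac{wL\min\{1,n\nu(B)\}}{\nu(B)}. \tag{7}$$

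Attach an independent uniform variable $U$ to each logged transition. A transition with state $x$ and action $a$ is *accepted for $\theta$* if $U\le\pi_\theta(a|x)/(w\,b(a|x))$.

**Virtual patients.** For a given $\theta$, start with all boxes unopened and process $m$ virtual patients in turn. Each starts at an independent distance $j_0=\min\{1+\Gamma,L\}$, where $\Pr(\Gamma=t)=(1-\gamma)\gamma^t$, and $\Gamma=\infty$ if $\gamma=1$.

At $j=j_0,\dots,1$, let $B=\mathcal S$ if $j=j_0$. Otherwise let $B=B_j(y)$, where $y$ is the current state.

1. **Switch** if $B$ is dense or the current record is used up. Open the next unopened box of $(j,B)$. Choose uniformly among its records whose first transition is accepted, and make that transition. The nominal success probability is $1-\exp(-L\min\{1,n\nu(B)\})$.
2. **Continue** otherwise. Make the next transition of the current record if it is accepted. The nominal success probability is $1/w$.

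A patient whose attempt fails, or who finds no unopened box, is censored and scores $Z=0$. A surviving patient scores $Z=WR$, where $R$ is its last reward and $1/W$ is the product of its nominal success probabilities. The estimate $\hat V_\theta$ is the average of the $m$ scores.

**Why the scheme works.** Disjoint boxes make the scores a martingale sequence up to centering, with known censoring probabilities. Switching at dense cells avoids paying a factor $w$ per step. Continuing at sparse cells keeps the expensive junctions at least $H$ steps apart.

## 4 Explicit Rates

In this section $\gamma=1$. The parameters $H,\tau,w,C,d,s$ are fixed, with $C$ as in Theorem 3.3.

**Corollary 4.1 (Continuous states).** *Let $p=d/s$ and $\varepsilon\to0$. If $p\le2$, then $T^\star(\varepsilon,K)=K/\varepsilon^2$ up to powers of $\ln(1/\varepsilon)$. If $p>2$ and $1\le K\le\varepsilon^{-\eta}$ for a fixed $\eta<p-2$, then*

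$$T^\star(\varepsilon,K)=\varepsilon^{-p}\exp\Big(-\sqrt{2p\,\tfrac H\tau\,\ln\big(\varepsilon^{2-p}/K\big)}+O\big(\ln\ln(1/\varepsilon)\big)\Big).$$

*For fixed $K$, the same holds when (3) is replaced by the assumption that transition densities are at most $\ln(1/\varepsilon)$.*

For fixed $K$ and $p>2$, the minimax error from $T$ records is therefore

$$T^{-s/d}\exp\Big(-(1+o(1))\,\frac sd\sqrt{2\Big(\frac ds-2\Big)\frac H\tau\ln T}\Big).$$

**Corollary 4.2 (Discrete states).**

*(a) Let $S\to\infty$, $\varepsilon=S^{-\eta_1}$ and $1\le K\le S^{\eta_2}$, where $\eta_1>0$ and $\eta_1+\eta_2<1$. Over cohort distributions on at most $S$ states,*

$$\sup_\nu T^\star(\varepsilon,K)=\frac S\varepsilon\exp\Big(-\sqrt{2\tfrac H\tau\ln(S/K)}+O(\ln\ln S)\Big).$$

*(b) Let $\nu(y)\propto y^{-p/(p-1)}$ on the positive integers, with $p>2$ and $K$ fixed. Then, as $\varepsilon\to0$,*

$$T^\star(\varepsilon,K)=\varepsilon^{-p}\exp\Big(-\sqrt{2p(p-1)\tfrac H\tau\ln(1/\varepsilon)}+O\big(\ln\ln(1/\varepsilon)\big)\Big).$$

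### 4.1 Analysis of the Rates

**There is no threshold at the mixing time.** The leading exponent is the same for every fixed ratio $H/\tau$. Longer follow-up helps through the second-order term, which doubles when $H$ is multiplied by four. In Corollary 4.2(b), every policy mixes in total variation and the cohort covers every policy. Even so, the cost can be an arbitrarily large power of $1/\varepsilon$.

**Long-run evaluation is polynomially harder than a single junction.** In the continuous model with fixed $K$, we have $Q_1\asymp\varepsilon^{-1-p/2}$. This is the classical second-order rate for a one-stage functional with total smoothness $s$ [12]. The long-run cost has the same elbow at $d=2s$, but beyond it the exponent is $p$. The hardest instances require joining about $\sqrt{2(1-2/p)(\tau/H)\ln(1/\varepsilon)}$ records.

## 5 Conclusion and Limitations

We determined how many short records are needed to certify long-run value, for every countable cohort and for Hölder values on the cube. Censored stitching attains this number simultaneously over posteriors. Policy selection alone already requires it.

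**Limitations.** The algorithm uses $\nu$, $b$ and valid bounds on $\tau$ and $C$. The lower bound remains valid when these are unknown, but we do not claim the upper bound in that case. The factor $\Lambda$ has not been optimized, so the results describe rates and are not numerically tight certificates. Since $\Lambda$ contains $e^{H/\tau}$, the theorem does not describe the regime $H\asymp\tau\ln(1/\varepsilon)$. The continuous results are restricted to $s\le1$, and there $\tau$ measures the mixing of expected rewards through (2).

## References

[1] Anonymous. Towards safe and generalizable treatment strategies in healthcare via RL and PAC-Bayesian computations. Submitted to NeurIPS, 2025.

[2] A. Zitouni, M. Hennequin, J. Agoun, R. Horache, N. Kabachi, O. Rivasplata. PAC-Bayesian reinforcement learning trains generalizable policies. ICML, 2026. arXiv:2510.10544.

[3] M. M. Fard, J. Pineau, C. Szepesvári. PAC-Bayesian policy evaluation for reinforcement learning. UAI, 2011.

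[4] D. Paulin. Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electronic Journal of Probability*, 2015.

[5] A. Tran, A. Bibaut, N. Kallus. Inferring the long-term causal effects of long-term treatments from short-term experiments. ICML, 2024.

[6] N. Kallus, M. Uehara. Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning. *Operations Research*, 2022.

[7] Y. Hu, S. Wager. Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Annals of Statistics*, 2023.

[8] M. Yin, Y.-X. Wang. Asymptotically efficient off-policy evaluation for tabular reinforcement learning. AISTATS, 2020.

[9] R. Fonteneau, S. Murphy, L. Wehenkel, D. Ernst. Batch mode reinforcement learning based on the synthesis of artificial trajectories. *Annals of Operations Research*, 2013.

[10] T. Mandel, Y.-E. Liu, E. Brunskill, Z. Popović. Offline evaluation of online reinforcement learning algorithms. AAAI, 2016.

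[11] J. Robins, A. Rotnitzky. Recovery of information and adjustment for dependent censoring using surrogate markers. In *AIDS Epidemiology*, 1992.

[12] J. Robins, L. Li, E. Tchetgen Tchetgen, A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2008.

[13] Z. Zeng, S. Balakrishnan, Y. Han, E. Kennedy. Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

[14] W. Kong, G. Valiant. Estimating learnability in the sublinear data regime. NeurIPS, 2018.

[15] O. Goldreich, D. Ron. On sample-based testers. *ACM Transactions on Computation Theory*, 2016.

[16] Y. Polyanskiy, Y. Wu. Application of the information-percolation method to reconstruction problems on graphs. *Mathematical Statistics and Learning*, 2020.

[17] E. Abbe, E. Boix-Adserà. An information-percolation bound for spin synchronization on general graphs. *Annals of Applied Probability*, 2020.

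[18] Z. Jia, A. Rakhlin, A. Sekhari, C.-Y. Wei. Offline reinforcement learning: role of state aggregation and trajectory data. COLT, 2024.

[19] R. Munos. Error bounds for approximate policy iteration. ICML, 2003.

[20] D. McAllester. Some PAC-Bayesian theorems. *Machine Learning*, 1999.

[21] Y. Seldin, F. Laviolette, N. Cesa-Bianchi, J. Shawe-Taylor, P. Auer. PAC-Bayesian inequalities for martingales. *IEEE Transactions on Information Theory*, 2012.

## A Mathematical Tools

**Lemma A.1 (Change of measure).** *If $\mathbb Ee^{F(\theta)}\le A$ for every $\theta$, then with probability at least $1-\delta$, all $\rho$ satisfy $\mathbb E_\rho F\le\mathrm{KL}(\rho\|\mu)+\ln(A/\delta)$.*

This is the Donsker–Varadhan inequality combined with Markov's inequality for $\mathbb E_\mu e^F$.

**Lemma A.2 (Martingale moment).** *If $X_1,\dots,X_m$ are martingale differences with $|X_i|\le1$ and conditional variances at most $v$, then $\mathbb Ee^{|\sum_iX_i|}\le2e^{mv}$.*

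This follows by iterating $e^x\le1+x+x^2$, valid for $|x|\le1$, for both signs.

**Lemma A.3 (Assouad's argument).** *Let $\omega$ be uniform on $\{\pm1\}^G$. Suppose that, for each $q$, the data laws given $\omega_q=1$ and $\omega_q=-1$ are within total variation $0.4$. Then every estimator of $\omega$ makes more than $G/10$ errors with probability at least $2/9$.*

*Proof.* Each coordinate is wrong with probability at least $0.3$. The expected number of errors is at most $0.1G+0.9G\Pr(\text{more than }G/10\text{ errors})$. ∎

For $|z|\le1/4$, we have $\mathrm{KL}\big(\mathrm{Ber}(\frac12+z)\,\|\,\mathrm{Ber}(\frac12-z)\big)\le16z^2$. By Pinsker's inequality, reversing the biases of $X$ independent coins, each of bias at most $\Delta\le1/4$, changes their joint law by at most

$$\sqrt{8\Delta^2X}\quad\text{in total variation.} \tag{8}$$

## B Derivation of the Certificate

Fix $\theta$ and omit it from the notation.

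### B.1 Independence of the boxes

A state lies in at most two cells at each distance. The probabilities (7) therefore sum to at most

$$\frac{4wL^2}{T}\big(3C'm+(\chi+1)n\big),$$

which is at most one when $T\ge\Lambda N$.

Define $\tilde V$ by running the algorithm on the first $T'$ terms of an infinite sequence of records. It agrees with $\hat V$ unless $T'>T$. By the Poisson Chernoff bound, this event has probability at most $e^{-(2\ln2-1)T/2}\le e^{-T/6}$.

By Poisson marking, the boxes are independent. A box of $B$ holds a Poisson number of independent records, with mean $wL\min\{1,n\nu(B)\}$ and initial law $\nu(\cdot|B)$.

From any state, a logged transition is accepted with probability exactly $1/w$. Conditionally on acceptance, it has the law of a transition under $\pi_\theta$. Hence the nominal success probabilities are exact whenever a box is available.

### B.2 The ideal patient

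The *ideal patient* follows the same rules but always succeeds. At a switch, its state is redrawn from $\nu(\cdot|B)$ and its allowance of $H$ transitions is renewed. All its transitions follow $\pi_\theta$. Write $\mathbb E^\circ$ for its expectation, and put $V^\circ=\mathbb E^\circ R$. Let $Y_j$ be its state on arrival at distance $j<j_0$.

**Coverage.** Conditionally on $j_0$,

$$\mathrm{Law}(Y_j)\le C'\nu. \tag{9}$$

In the continuous model, all cubes at a given distance have the same mass. The switching times are then deterministic given $j_0$, and (9) follows from (3).

In the tabular model, the state changes at a switch only if $B=\mathcal S$. Decompose according to the most recent distance $j'>j$ at which this happened. Each of the at most $L$ choices contributes at most $\nu P^{j'-j}\le C\nu$, which proves (9).

**Bias.** Put $f_j=P^{j-1}r$. For $t\ge L-1$, both $\nu P^tr$ and $\nu f_L$ are averages of $f_L$. By (2), they differ by at most $e^{1-(\kappa-1)h}\le e^{1+h}\varepsilon$. Thus

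$$|V-\mathbb E\,\nu f_{j_0}|\le e^{1+h}\varepsilon.$$

Let $Y'_j$ be the state after any redraw at distance $j$, and write $i=i(j)$. In the continuous model, $\operatorname{dist}(Y_j,Y_j')\le\varepsilon_i$. In the tabular model, its expectation is at most $\Pr(\nu(Y_j)<a_i)\le C'\varepsilon_i$. Since $j-1\ge(i-1)H$, condition (2) gives

$$\mathbb E^\circ|f_j(Y_j')-f_j(Y_j)|\le e^{1-(i-1)h}C'\varepsilon_i=e^{1+h}C'\varepsilon.$$

Telescoping over $j<j_0$ with $f_j=Pf_{j-1}$ yields

$$|V^\circ-V|\le e^{1+h}LC'\varepsilon=\bar\varepsilon. \tag{10}$$

### B.3 Size of the weights

Let $k=\#\{i<\kappa:na_i<1\}$. Sparse cells occur only at distances $j\le kH$. Continuation steps therefore contribute at most $w^{kH}$ to $W$.

Because $1/(1-e^{-x})\le1+1/x$, a switch at $B$ contributes at most

$$\frac{1+1/L}{\min\{1,n\nu(B)\}}.$$

A switch at a sparse cell happens only $H$ steps after the preceding switch. Order the sparse switches by increasing distance. The $i$-th has distance at least $(i-1)H+1$, so its cell has mass at least $a_i$. There are at most $k$ of them. Therefore

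$$W\le\frac{e\,w^{kH}}{\prod_{i\le k}(na_i)}\le e^{1-(k+1)h}\,\frac{n\varepsilon^\alpha}K. \tag{11}$$

For the last step when $k\ge1$, the inequalities $e^h\min\{1/a_k,Q_k\}\le n<1/a_k$ force $n\ge e^hQ_k$. When $k=0$, use $n\ge e^hK/\varepsilon^2$.

In the tabular model, $W\le e$ unless the patient meets a sparse cell. A sparse singleton has mass below $1/n\le a_{k+1}$, so such states have total mass at most $\varepsilon_{k+1}$. This also holds for $k+1=\kappa$, because $\varepsilon_\kappa\ge1$. By (9), the ideal patient meets one with probability at most $LC'\varepsilon e^{(k+1)h}$.

In the continuous model, (11) already contains $\varepsilon^2$. Thus, in both models,

$$W\le\frac{en\varepsilon}K,\qquad \mathbb E^\circ W\le\frac{2eLC'n\varepsilon^2}K. \tag{12}$$

### B.4 Exhausted cells

Call a cell *exhausted* at distance $j$ if all its boxes at that distance have been opened by the end of the run. The cell $\mathcal S$ is never exhausted, and the other cells at a given distance are disjoint. Let $E_j$ be the union of the exhausted cells at distance $j$. Put

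$$O=C'\sum_{j=1}^L\nu(E_j),\qquad \lambda=K/\varepsilon.$$

Fix $j$ and a finite family $F$ of cells other than $\mathcal S$. Given the preceding patients, the law of an uncensored path is dominated by the ideal law. By (9), each patient opens a box of $F$ at distance $j$ with conditional probability at most $C'\nu(\bigcup F)$. Chernoff's method gives

$$\Pr(\text{all of }F\text{ is exhausted})\le\prod_{B\in F}e^{2C'm\nu(B)-m_B}\le\prod_{B\in F}e^{-C'm\nu(B)-\chi}.$$

Put $\lambda'=LC'\lambda$. Then $\lambda'\le C'm$ and $\lambda'e^{-\chi}=K$. Expand

$$e^{\lambda'\nu(E_j)}=\prod_B\Big(1+\mathbb I[B\text{ exhausted}]\big(e^{\lambda'\nu(B)}-1\big)\Big).$$

Taking expectations term by term and using $e^x-1\le xe^x$, we get

$$\mathbb Ee^{\lambda'\nu(E_j)}\le\prod_B\big(1+\lambda'\nu(B)e^{-\chi}\big)\le e^K.$$

Since $\lambda O$ is the average over $j$ of $\lambda'\nu(E_j)$, convexity gives

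$$\mathbb Ee^{\lambda O}\le e^K. \tag{13}$$

### B.5 Final bound

Let $\mathcal F_i$ contain the random choices of the first $i$ patients and the contents of the boxes they opened. Given $\mathcal F_i$, the unopened boxes retain their independent laws.

Put $z_i=\mathbb E[Z_i|\mathcal F_{i-1}]$. The weight $W$ cancels the probability of survival. Hence $z_i$ is the ideal expectation of $R$ on the event that no switch is requested at an already exhausted cell. By (9),

$$|z_i-V^\circ|\le O,\qquad\mathbb E[Z_i^2|\mathcal F_{i-1}]\le\mathbb E^\circ W.$$

By (12), the differences $X_i=\lambda(Z_i-z_i)/m$ satisfy $|X_i|\le en/m\le1$. Their conditional variances are at most $2eLC'nK/m^2\le K/m$. Writing $\bar z$ for the average of the $z_i$, Lemma A.2 gives

$$\mathbb Ee^{\lambda|\tilde V-\bar z|}\le2e^K.$$

By (10), $|\tilde V-V|-\bar\varepsilon\le|\tilde V-\bar z|+O$. The Cauchy–Schwarz inequality and (13) now prove Lemma 3.1. Lemma A.1 gives Theorem 3.2, and taking $\delta=0.05$ gives the first inequality in (6). ∎

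## C Derivation of the Lower Bound

Put $G=\lfloor K\rfloor$ and index the candidates by $\theta\in\{\pm1\}^G$. Under the uniform prior, every point mass has KL divergence at most $K$. Certification with error $\varepsilon'$ therefore permits selection with regret at most $2\varepsilon'$, and it suffices to treat selection.

In each construction, the optimal candidate is an unknown uniform vector $\omega$. Write $\mathrm{Ham}$ for Hamming distance.

### C.1 The parametric term

Let every next state be drawn from $\nu$. The actions are the pairs $(q,\varsigma)\in[G]\times\{\pm1\}$, and $b$ is uniform. Policy $\pi_\theta$ is uniform on the pairs $(q,\theta_q)$. The reward is Bernoulli with mean $\frac12+\Delta\varsigma\omega_q$, where $\Delta=\varepsilon/4$. This environment belongs to either model, and

$$V_\omega-V_\theta=2\Delta\,\mathrm{Ham}(\theta,\omega)/G.$$

On average, $TH/G$ rewards concern coordinate $q$. If $T\le K/(7H\varepsilon^2)$, then (8) and Jensen's inequality bound the relevant total variation by $0.4$. By Lemma A.3, the regret exceeds $\varepsilon/20$ with probability at least $2/9$.

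It remains to prove the bound for each term $N_k=\min\{1/a_k,Q_k\}$ of (4).

### C.2 A layered environment

Fix $1\le k<\kappa$ and put $J=kH\le L-1$. Extend $i(j)$ by $i(0)=1$ and $i(J+1)=k$. Then

$$\varepsilon_{i(j)}\ge\varepsilon e^{(j-1)/\tau}\qquad(0\le j\le J+1). \tag{14}$$

**States.** There are $G$ blocks, each with layers $0,\dots,J+1$. Layer $J+1$ is the *gate*. Layer $j$ of block $q$ is a finite set $U_{q,j}$ of *pairs*, equipped with a probability vector $\varphi$.

A pair $u$ consists of two sets of states $u^+$ and $u^-$, called its *sides*. All sides are disjoint, and $\nu(u)$ denotes the mass of the two together. The remaining states form the *idle set* $I$, with $\nu(I)\ge1/2$.

Each side contains a *core*. A function $\psi:\mathcal S\to[0,1]$ equals one on the cores. To *enter* a side means to draw a state from $\nu$ conditioned on its core.

Section C.4 specifies these objects, together with numbers $\beta\in(0,1)$, $M>0$ and $\Delta\le1/4$. Writing $M_j=M\beta^{-j}$, they will satisfy

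$$M_j\varphi(u)\le\nu(u)\le2a_{i(j)}\quad(u\in U_{q,j}),\qquad\sum_{u\in U_{q,j}}\nu(u)\le4M_j, \tag{15}$$

$$p_0:=\frac{GM_{J+1}}{1-\beta}\le1,\qquad GM\Delta^2\le\varepsilon^\alpha. \tag{16}$$

**Hidden signs and policies.** Each non-gate pair has an independent uniform sign $\sigma_u$. The *lane* of a state in $u^\pm$ is $\pm\sigma_u$.

The actions are $\pm1$. At a gate, $b$ is uniform, $\pi_\theta$ plays $\theta_q$ in block $q$, and the lane is defined to be the action played. Elsewhere, $b$ plays $+1$ with probability $1/w$, and every candidate plays $+1$. Overlap holds because $w\ge2$.

**Transitions.** Let $\zeta$ be the following law. With probability $p_0$, choose a uniform block, draw a gate pair from $\varphi$, and enter a uniformly chosen side. Otherwise draw from $\nu(\cdot|I)$.

Define a kernel $\mathsf Q$ as follows. From a state $x$ in layer $j\ge1$, provided that $x$ is in a gate or the action is $+1$, *advance* with probability $\psi(x)$. To advance, draw a pair of the same block in layer $j-1$ from $\varphi$, and enter the side that preserves the lane. In every other case, draw from $\nu(\cdot|I)$.

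The environment uses $\mathsf Q$ with probability $\beta$, and regenerates from $\zeta$ with probability $1-\beta$.

**Rewards.** In layer $0$ of block $q$, the reward is Bernoulli with mean $\frac12+\Delta\psi(x)\,\mathrm{lane}(x)\,\omega_q$. Elsewhere it is a fair coin.

**Values.** Put $\bar r=r-\frac12$. By induction,

$$\mathsf Q_\theta^t\bar r(x)=\Delta\psi(x)\,\mathrm{lane}(x)\,\omega_q\quad\text{on layer }t\text{ of block }q, \tag{17}$$

and this function vanishes outside layer $t$. Decomposing at the last regeneration gives

$$P_\theta^t\bar r=\beta^t\mathsf Q_\theta^t\bar r+(1-\beta)\sum_{i<t}\beta^i\,\zeta\mathsf Q_\theta^i\bar r. \tag{18}$$

Only the terms containing $\mathsf Q_\theta^{J+1}$ depend on $\theta$, and each is maximized at $\theta=\omega$. For $t\ge J+2$, the regeneration part contains $M\Delta\sum_q\theta_q\omega_q$. Since $\gamma^{J+2}\ge1/2$,

$$V_\omega-V_\theta\ge M\Delta\,\mathrm{Ham}(\theta,\omega). \tag{19}$$

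### C.3 Information must cross every layer

**Independent runs.** A record can be assembled from independent regeneration coins and $H+1$ independent *runs*. A run is a trajectory of $H$ transitions of $\mathsf Q$ under $b$, with a reward at each of its states. One run starts from $\nu$, and the other $H$ start from $\zeta$. We reveal all $(H+1)T$ runs, which can only help the learner.

Form a graph on the pairs, with an edge for every observed advance. Let $X_q$ be the number of runs that visit a layer-$0$ pair of block $q$ connected to a gate in this graph.

**Lemma C.1.** *The data laws given $\omega_q=1$ and $\omega_q=-1$ are within total variation $\sqrt{8\Delta^2\,\mathbb EX_q}$.*

*Proof.* Let the *skeleton* consist of the initial states of the runs, the actions, the pairs visited, the positions relative to the cores, the idle states, and the rewards outside layer $0$. Its law does not depend on $(\sigma,\omega)$, and it determines the graph.

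Given the skeleton, the sides visited are determined by the products $\sigma_u\sigma_v$ along edges, with $\sigma=1$ at gates. Now flip $\omega_q$, together with $\sigma_u$ for every pair of block $q$ that is not connected to a gate. This involution preserves the prior and all observed sides. It also preserves every reward distribution, except for $X_q$ coins whose biases are reversed. Apply (8), the convexity of total variation, and Jensen's inequality. ∎

**Lemma C.2.** *Put $A=5wH\beta^{-2H}/(1-\beta)$ and $z=8A(H+1)T$. If $z\le N_k/(20L)$, then $\Delta^2\,\mathbb EX_q\le1/50$.*

*Proof.* We first bound the visit probabilities of a single run. Let $u\in U_{q,j}$. By (15), a run from $\nu$ visits $u$ with probability at most

$$\nu(u)+4H\beta^{-H}M_j\varphi(u)\le5H\beta^{-H}\nu(u).$$

A run from $\zeta$ can visit $u$ only if $J+1-j\le H$. It then does so with probability at most

$$\frac{M_{J+1}\varphi(u)}{1-\beta}\le\frac{\beta^{-H}\nu(u)}{1-\beta}.$$

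In both cases the probability is at most $A\beta^H\nu(u)/w$.

Having visited $u$, a run visits a given pair $v$ in a lower layer $j'$ with probability at most $w^{1-(j-j')}\varphi(v)$. The extra factor $w$ is needed only if $u$ is a gate. Hence, for distinct pairs $u,v$ in layers $j,j'$,

$$\Pr(\text{the run visits }u\text{ and }v)\le\frac{A\,\nu(u)\nu(v)\,w^{-|j-j'|}}{\max\{M_j,M_{j'}\}}\ \mathbb I\big[|j-j'|\le H\big]. \tag{20}$$

Next, take a run $\xi_0$ counted by $X_q$. Choose a shortest chain of runs $\xi_0,\dots,\xi_t$ in which $\xi_{i-1}$ and $\xi_i$ share a pair $u_i$, and $\xi_t$ visits a gate. By minimality, the runs are distinct, and the $u_i$ are distinct non-gate pairs. Also $t\ge1$, because $J+1>H$. Let $j_i$ be the layer of $u_i$.

For prescribed runs and pairs, the probability of this configuration is a product, by independence. Its factors are bounded as follows.

- The run $\xi_0$ visits $u_1$ and layer $0$. This requires $j_1\le H$ and has probability at most $A\nu(u_1)w^{-j_1}M/M_{j_1}$.
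- For $0<i<t$, (20) gives at most $A\nu(u_i)\nu(u_{i+1})w^{-|j_{i+1}-j_i|}/M_{j_{i+1}}$.
- For $\xi_t$, summing (20) over the gate pairs gives at most $4A\nu(u_t)w^{-(J+1-j_t)}$.

The exponents of $1/w$ add up to at least $J$. By (15), $\sum_{u\in U_{q,j}}\nu(u)^2/M_j\le8a_{i(j)}$. Summing over runs and pairs yields

$$\mathbb EX_q\le Mzw^{-J}\sum_{t\ge1}\ \sum_{j_1,\dots,j_t}\ \prod_{l=1}^t\big(z\,a_{i(j_l)}\big). \tag{21}$$

The inner sum is over sequences in $\{0,\dots,J\}$ for which $0,j_1,\dots,j_t,J+1$ has steps of size at most $H$.

For each $i\le k$, mark the first entry that exceeds $(i-1)H$. It lies in $((i-1)H,iH]$, so the $k$ marked entries are distinct and occur in order. The choices for the $i$-th marked entry have total weight $Hza_i$.

The unmarked entries form $k+1$ strings. Since $z(J+1)a_k\le1/2$, the choices for each string have total weight at most $2$. Thus (21), the definition of $Q_k$, and (16) give

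$$\Delta^2\,\mathbb EX_q\le\Delta^2Mw^{-kH}(2Hz)^{k+1}\prod_{i\le k}a_i=\frac{KM\Delta^2}{\varepsilon^\alpha}\Big(\frac{2Hz}{Q_k}\Big)^{k+1}\le2\cdot10^{-2}.$$

The last step uses $K\le2G$, $H\le L$ and $k\ge1$. ∎

Lemmas C.1, C.2 and A.3, together with (19), show that

$$T\le\frac{N_k}{160AL(H+1)}\quad\Longrightarrow\quad\Pr\Big(\text{regret}>\frac{GM\Delta}{10}\Big)\ge\frac29. \tag{22}$$

The probability is averaged over $(\sigma,\omega)$, so the conclusion holds for at least one environment.

### C.4 Embedding the environment in the two models

**Tabular model.** Take

$$\beta=e^{-1/\tau},\qquad M=\frac{(1-\beta)\varepsilon}{24G},\qquad\Delta=\frac14.$$

Sides are singletons, equal to their cores, and $\psi=1$. Note that $1-\beta\ge1/(2\tau)$. If $a_k>M$, then $N_k\le48\tau K/\varepsilon$ and Section C.1 suffices. Assume therefore that $a_k\le M$.

For $j=0,\dots,J+1$ in turn, give each block a finite set of unused states, each of mass at most $a_{i(j)}$, with total mass in $[3M_j,4M_j]$. Greedy selection succeeds for three reasons. The eligible states have total mass greater than $\varepsilon_{i(j)}$. Each has mass at most $M$. Finally, by (14), the total demand through layer $j$ is at most

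$$\frac{4GM_j}{1-\beta}=\frac{\varepsilon e^{j/\tau}}6\le\frac{\varepsilon_{i(j)}}2.$$

This also leaves mass at least $1/2$ for $I$.

Sort each selected set by decreasing mass and pair consecutive states, returning any last unpaired state to $I$. The lighter members of the pairs have total mass at least $(3M_j-M)/2\ge M_j$. Let $\varphi(u)$ be proportional to the mass of the lighter member. Then $M_j\varphi(u)$ is at most the mass of either member, and (15) holds. Moreover $p_0\le e/24$ and $GM\le\varepsilon$, so (16) holds.

Regeneration gives $\mathrm{TV}(P_\theta^\tau(x,\cdot),P_\theta^\tau(y,\cdot))\le\beta^\tau=1/e$. By induction on time, layer $j$ of each block has probability at most $4M_j$ under $\nu P_\theta^t$. For $t\ge1$, a state $y$ of a pair $u$ therefore has probability at most $4M_j\varphi(u)\le4\nu(y)$. An idle state has probability at most $2\nu(y)$. This proves (1) with $C=4$.

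In this construction, $GM\Delta\ge\varepsilon/(192\tau)$ and $A\le10wH\tau e^{2h}$.

**Continuous model.** Take $\beta=1-1/(J+2)$, so that $\beta^{J+1}\ge1/e$, and take $\Delta=\varepsilon/8$. Let $v$ be the largest volume of a dyadic cube with $v\le1/(2G(J+2))$. If $a_k\ge v$, then $N_k\le2^{d+1}K(L+1)$ and Section C.1 suffices. Assume therefore that $a_k<v$.

Give each layer of each block its own dyadic cube of volume $v$. Divide the cube for layer $j$ into cubes of side $\ell_{i(j)}$. Their number is even. Use them as sides, pair them arbitrarily, and let $\varphi$ be uniform. Set $M_{J+1}=v$. Then $v/e\le M_j\le v$ and $p_0\le1/2$, so (15) and (16) hold.

The core of a side of length $\ell$ is the concentric cube of length $\ell/2$. On that side, put

$$\psi(x)=\min\{1,\ 4\,\mathrm{d}_\infty(x,\text{boundary})/\ell\}.$$

The function (17) vanishes on the boundaries of all sides. Its increments are therefore at most

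$$\Delta\min\Big\{2,\frac{4\|x-y\|_\infty}{\ell_{i(t)}}\Big\}\le\frac{4\Delta\|x-y\|_\infty^s}{\ell_{i(t)}^s}\le e^{1-t/\tau}\|x-y\|_\infty^s.$$

The last step uses $\ell_i^s\ge\varepsilon_i/2$ and (14). The regeneration part of (18) is constant in the state, so (2) follows.

To check (3), define the *load* of a distribution as the largest ratio of mass to volume over the dyadic cubes of volume $v$. Dyadic redrawing does not increase the load. After one transition, each gate has load $1$, each other layer has at most the previous load of the layer above it, and the idle set has density at most $2$. Starting from $\nu$, the load thus never exceeds $2$.

Immediately after a transition, a core in a pair $u$ carries mass at most $2v\varphi(u)=2\nu(u)$, spread uniformly. Its volume is $2^{-d-1}\nu(u)$. This proves (3) with $C=2^{d+2}$. The same calculation shows that all transition densities are at most $2^{d+1}/v=O(KJ)$.

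In this construction, $GM\Delta\ge2^{-d}\varepsilon/(16e(L+1))$ and $A\le5e^2wH(L+1)$.

In both models, substituting these bounds into (22) and using Section C.1 proves the second inequality in (6). This completes the proof of Theorem 3.3. ∎

## D Derivation of the Explicit Rates

With the parameters fixed, $\Lambda$ is of the order of a power of $\ln(1/\varepsilon)$. Rescaling $\varepsilon$ and $T$ by such a factor affects only the stated error terms. It therefore suffices to evaluate $N$.

Suppose that $a_i\asymp\varepsilon_i^p/S_0$, and put $Y=\ln(S_0\varepsilon^{\alpha-p}/K)$. Uniformly in $k$,

$$Q_k\asymp S_0\varepsilon^{-p}\exp\Big(-\frac Y{k+1}-\frac{phk}2\Big),\qquad\frac1{a_k}\asymp S_0\varepsilon^{-p}e^{-phk}. \tag{23}$$

If $Y\le0$, then $Q_k=O(K/\varepsilon^\alpha)$ for all $k$.

Suppose instead that $Y\asymp\ln(1/\varepsilon)$. By the inequality of arithmetic and geometric means,

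$$\frac Y{k+1}+\frac{phk}2\ge\sqrt{2phY}-\frac{ph}2.$$

Equality holds up to $O(1)$ at $k+1=\lceil\sqrt{2Y/(ph)}\rceil$. For small $\varepsilon$, this choice satisfies $1\le k<\kappa$ and $phk\le\sqrt{2phY}$. Hence

$$\max_k\min\{1/a_k,Q_k\}\asymp S_0\,\varepsilon^{-p}e^{-\sqrt{2phY}}. \tag{24}$$

**Corollary 4.1.** Take $S_0=1$, $p=d/s$ and $\alpha=2$. If $p\le2$, then $Y\le0$. If $p>2$, the assumption on $K$ makes (24) dominate $K/\varepsilon^2$.

For the last assertion, bounded transition densities imply (3) with $C=\ln(1/\varepsilon)$, which keeps $\Lambda$ polylogarithmic. Conversely, the hard instance at the maximizing $k$ has transition densities $O(KJ)=O(\sqrt{\ln(1/\varepsilon)})$, and the instance of Section C.1 has density one.

**Corollary 4.2(b).** The tail of $\nu$ beyond $y$ has mass of order $y^{-1/(p-1)}$, so $a_i\asymp\varepsilon_i^p$. Apply (24) with $S_0=1$ and $\alpha=1$.

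**Corollary 4.2(a).** On at most $S$ states we have $a_i\ge\varepsilon_i/S$. The upper bound follows from (24) with $S_0=S$ and $p=\alpha=1$. The term $K/\varepsilon^2$ is smaller because $\eta_1+\eta_2<1$.

For the lower bound, take $k+1=\lceil\sqrt{2\ln(S/K)/h}\rceil$. For each $i\le k$, spread mass $2\varepsilon_i$ uniformly over $\lfloor S/(k+1)\rfloor$ new states. These masses sum to $o(1)$, and we place the remainder on one further state. Then $a_i\le4(k+1)\varepsilon_i/S$ for $i\le k$. Both quantities in (23) are attained up to a factor $O(k)$, which is absorbed in the error term $O(\ln\ln S)$. ∎
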